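# Quadratic Geometry up to a Global Sign: A $\kappa^{3/4}$ Lower Bound for Accelerated Gradient Solvers

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider even, non-smooth losses with two minimizers $\pm x$ that have the quadratic geometry found in phase retrieval by Zhou, Zhang and Liang, with one change. At each point, restricted strong convexity is required for one of the two signs, not necessarily the nearer one. Gradient descent keeps its rate under this change, but acceleration does not. In dimension polynomial in the condition number $\kappa$, every randomized first-order method needs $\Omega(\kappa^{3/4}/\log^{9/2}\kappa)$ queries to halve some such loss, from an initialization of any fixed relative accuracy. The exponent is optimal on a subclass containing the hard losses, where a deterministic method needs $\mathcal O(\kappa^{3/4})$ queries. The hard losses are constructed ones, not Gaussian phase retrieval losses.**

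## I. Introduction

Consider recovering $x\in\mathbb R^n$ up to a global sign by solving

$$\textbf{(P)}\qquad \min_{z}\ \ell(z)=\frac1{2m}\sum_{i=1}^m\big(|a_i^\top z|-|a_i^\top x|\big)^2. \tag{1}$$

For Gaussian $a_i$, Zhou, Zhang and Liang [1] show that $\ell$ has four quadratic properties with constants $\mu$ and $L$. Two of them give a linear rate for gradient descent. Restricted strong convexity then gives the accelerated rate $(1-\kappa^{-1/2})^t$, where $\kappa=L/\mu$, up to an error term that measures non-convexity.

These statements use a sign convention: a point is always compared with the nearer of $\pm x$. The analysis of gradient descent does not need this convention, since restricted strong convexity toward either sign suffices for it. Our goal is to determine whether the accelerated rate extends in the same way, possibly by a different solver.

### A. Our Contributions

We show that it does not. Without the convention, any solver needs $\kappa^{3/4}$ queries up to logarithms in high dimension, even with randomness and function values. It does not help that the initialization already identifies the nearer sign.

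On their initial sublevel set, our hard losses use the farther sign only where the derivative along one known direction is large. For all losses with this additional property we give an $\mathcal O(\kappa^{3/4})$ solver. Their optimal exponent therefore lies halfway between those of Nesterov's method and gradient descent.

### B. Related Work

Restricted strong convexity is also called quasi-strong convexity [3] or strong star-convexity. With a single minimizer, it permits acceleration through low-dimensional searches [4], [5] or random momentum [6]. Nesterov's scheme [2] itself accelerates under a bound on negative curvature [7], [8]. Non-unique minimizers are treated in [3], [8], [9]. All these works compare a point with a fixed or a nearest minimizer.

Under the Polyak–Łojasiewicz inequality and smoothness alone, order $\kappa$ queries are necessary [10], but that bound does not impose restricted strong convexity. To our knowledge, no lower bound beyond the convex order $\sqrt\kappa$ was known for the class studied here.

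We use several earlier ideas. Hiding a descent path in a plane is due to Vavasis [11], and to Bubeck and Mikulincer [12] for randomized methods. Our random path sums drifts at dyadic scales, as in [14], and we hide coordinates by a random rotation, as in [15]. The solver combines subspace acceleration [4] with the parallel trap of Hollender and Zampetakis [13]. The new ingredient is a recursion that uses the second minimizer to reset the loss.

### C. Organization and Notations

Section II defines the class, and Section III states the results. Section IV constructs the hard loss, and Section V concludes. Proofs are in the appendices.

We write $a_\pm=\max\{\pm a,0\}$ and $\operatorname{dist}(z)=\min\|z\mp x\|$. For a function built from sums and minima, a *branch* is obtained by choosing one option in every minimum. It is *active* at a point if it attains the function's value there.

## II. Geometrical Properties without the Sign Convention

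As in [1], a non-smooth loss comes with a gradient map $\nabla\ell$.

**Definition 1.** *The class $\mathcal F(\mu,L)$ consists of even losses on $\mathbb R^n$, $n\ge2$, with $\ell(\pm x)=0$ for some $x\neq0$, such that for all $z,z'$,*

$$\ell(z')-\ell(z)-\langle z'-z,\nabla\ell(z)\rangle\le\tfrac L2\|z'-z\|^2,\tag{2}$$

$$\langle z-x',\nabla\ell(z)\rangle\ge\ell(z)+\tfrac\mu2\|z-x'\|^2\quad\text{for at least one }x'\in\{\pm x\},\tag{3}$$

$$\ell(z)\le\tfrac1{2\mu}\|\nabla\ell(z)\|^2,\tag{4}$$

$$\ell(z)\ge\tfrac\mu2\operatorname{dist}(z)^2.\tag{5}$$

These correspond to eqs. (6)–(9) of [1]. We require them globally, which only strengthens a lower bound. The relaxation is that $x'$ in eq. (3) may be the farther sign. Either sign implies eq. (4) by Young's inequality, so gradient descent with step $1/L$ contracts the loss by $1-1/\kappa$.

**Definition 2.** *An initialization $z^{(0)}$ is $\epsilon$-accurate if $\ell(z^{(0)})\le\frac\mu2\epsilon^2\|x\|^2$. Let $e=z^{(0)}/\|z^{(0)}\|$. The loss is anchored at $z^{(0)}$ if eq. (3) holds for the nearer sign whenever*

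$$\ell(z)\le\ell(z^{(0)})\quad\text{and}\quad\langle\nabla\ell(z),e\rangle^2\le\mu\,\ell(z).$$

By eq. (5), accuracy gives $\operatorname{dist}(z^{(0)})\le\epsilon\|x\|$, as the spectral initialization in [1] does. Anchoring restores the sign convention at points that are nearly stationary along $e$.

## III. Limits of Gradient Solvers

A solver adaptively queries arbitrary points $z$, receives $(\ell(z),\nabla\ell(z))$, and returns a point $\hat z$. It may be randomized and may know $\mu$, $L$ and $\|x\|$.

**Theorem 1.** *For every $\epsilon\in(0,1/2]$ there is $c_\epsilon>0$ such that the following holds whenever $\kappa=L/\mu$ is sufficiently large. In a dimension polynomial in $\kappa$, there are a point $z^{(0)}$ and a random loss $\ell\in\mathcal F(\mu,L)$, for which $z^{(0)}$ is $\epsilon$-accurate and $\ell$ is anchored at $z^{(0)}$. Every solver making at most*

$$c_\epsilon\,\kappa^{3/4}/(\log\kappa)^{9/2}$$

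*queries satisfies, with probability at least $0.9$,*

$$\ell(\hat z)>\tfrac12\ell(z^{(0)})\quad\text{and}\quad\operatorname{dist}(\hat z)>\tfrac12\operatorname{dist}(z^{(0)}).$$

Thus no solver has a guarantee $\mathbb E\,\ell(z^{(t)})\le\kappa^{\mathcal O(1)}(1-\kappa^{-a})^t\ell(z^{(0)})$ on $\mathcal F(\mu,L)$ with $a<3/4$.

The matching solver uses the following variant of the trap in [13]. We include a proof because eq. (2) is only one-sided.

**Lemma 1.** *Let $f:\mathbb R^2\to\mathbb R$ satisfy eq. (2) with $L=1$, and let $\Gamma\ge\beta^2$ with $\beta>0$. From any $w_0$, one can find with $\mathcal O(\sqrt\Gamma/\beta)$ queries a point $w$ such that $\|w-w_0\|\le3\Gamma/\beta$ and $f(w)\le f(w_0)$, and either $f(w)\le f(w_0)-\Gamma$ or $\|\nabla f(w)\|\le3\beta$.*

---

**Algorithm 1** Plane-Search Gradient Solver (normalized to $L=1$)

**Initialization:** given $z$, set $v=z$, $E=\ell(z)$, $\rho=\sqrt{2E/\mu}$, $\beta=E/(24\rho)$, $\Gamma=E/(72\sqrt\kappa)$.

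**Gradient loop:** while $\ell(z)>E/2$:

1. Apply Lemma 1 from $z$, on a plane through $z$ and $v$ that is parallel to $e$, to obtain $w$.
2. If $\ell(w)\le\max\{\ell(z)-\Gamma,E/2\}$, set $z\leftarrow w$.
3. Otherwise set $g=\nabla\ell(w)$, $z\leftarrow w-g$ and $v\leftarrow v-Eg/(4\|g\|^2)$.

**Output** $z$.

---

**Theorem 2.** *Let $\ell\in\mathcal F(\mu,L)$ be anchored at a $\frac12$-accurate point $z^{(0)}$. Then $k$ successive runs of Algorithm 1 from $z^{(0)}$ use $\mathcal O(k\kappa^{3/4})$ queries and return $z$ with $\ell(z)\le2^{-k}\ell(z^{(0)})$.*

If eq. (3) always holds for the nearer sign, the direction $e$ is unnecessary. The same proof then searches a line with $\mathcal O(\log2\kappa)$ queries, and recovers the known cost $\mathcal O(\sqrt\kappa\log2\kappa)$ per halving [5]. Hence the sign convention alone accounts for the gap between the exponents $1/2$ and $3/4$.

## IV. Construction of the Hard Loss

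We use a coordinate $s$ along $e$ and hidden coordinates $y=(y_j)$. A negative slope in $s$ helps eq. (3) for $x$, and a positive slope helps it for $-x$. Wherever such a slope is present, the loss can afford to rise as $y$ moves toward the signal. This lets us spend the same decrease of the loss many times.

The difficulty is near $s=0$, where the slope in $s$ vanishes. We cover that region with narrow descending channels whose ends are hard to find.

### A. Ramps

Let $r\ge16$ be a power of two, and put $M=r^2$, $\Delta=1/M$ and $K=1+\log_2r$. Define the random path

$$\gamma(\tau)=\frac1K\sum_IU_I\,\big|I\cap(-\infty,\tau]\big|.$$

Here $I$ ranges over the dyadic subintervals of $[1,2]$ of length at least $1/r$, and the $U_I$ are independent and uniform on $[-1,1]$. The path is piecewise linear, $1$-Lipschitz, bounded by $1$, and zero for $\tau\le1$. Let $\gamma_1,\dots,\gamma_M$ be independent copies, and set

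$$p(u)=\min\{0,(2-u)_+^2-9\},\qquad\phi(\tau)=-1-\tau+17(\tau-2)_+.$$

A *ramp* has variables $s,t,u$ and private *keys* $k_1,\dots,k_M$. For $l\le M$, let $V_l$ be the minimum of the *incline* $\Delta t$ and all the *channels*

$$(s-\gamma_l(\tau))^2+(t-i-\tau)^2+\Delta\big(i+\phi(\tau)+\mathbf 1_{\{\tau\ge2\}}p(rk_l)\big),\qquad i\in\mathbb Z,\ \tau\in[0,3].$$

Let $V_{M+1}=\Delta t+p(u)$. The ramp is the following minimum over *stages* $l$:

$$H(s,t,u,k)=\min_{1\le l\le M+1}\Big\{V_l+\Delta\sum_{j<l}\big(64(1-rk_j)_+^2-16\big)\Big\}.$$

**Lemma 2.** *A ramp satisfies $-25\le H-\Delta t\le0$. Moreover, for $l\le M$:*

*(a) A channel active in $V_l$ has $\tau<3$, and $(s,t)$ is within $4/r$ of $(\gamma_l(\tau),i+\tau)$. Its partial derivatives satisfy $\partial_t\le|\partial_s|+\Delta\phi'(\tau^+)$.*

*(b) The incline is inactive in $V_l$ when $|s|<1/r$.*

*(c) If stage $l$ is active, then $rk_l<1$.*

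*(d) If $l\le M/2$ and $|rk_j|\le1/10$ for all $j\ge l$, then no stage after $l$ is active.*

### B. Recursion

Fix a large integer $J$. Put $N=2^J$, $D_q=9+26q$ and $D=D_J$. Let $r_q$ be the least power of two that is at least $60J2^{q/3}$, and let $M_q=r_q^2$.

Introduce coordinates $t_1,\dots,t_N$, and set $F_{(b-1,b]}=p(t_b)$. For a dyadic interval $(a,b]\subseteq(0,N]$ of length $2^q\ge2$ and midpoint $c$, take a ramp $H_c=H(s,t_c,t_b,k)$ with $r=r_q$, new keys and new paths. Define

$$F_{(a,b]}=\min\left\{\begin{aligned}&F_{(a,c]}+(t_c-1)_+^2,\\&F_{(c,b]}+5D(1-t_c)_+^2,\\&H_c-D_{q-1}-1+5D(1-t_c)_+^2\end{aligned}\right\}.\tag{6}$$

**Lemma 3.** *We have $-D_q\le F_{(a,b]}\le0$. The first option in eq. (6) is active only if $t_c<1$, and the other two only if $t_c>1/2$. The third is active only if $t_c\le DM_q$.*

Let $F=F_{(0,N]}$, and let $y$ collect all the $t_j$ and all the keys. With $\eta=1/(10r_J)$ and $\delta=1/(2M_J)$, set

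$$W(y)=\sum_j(-y_j-\eta)_+^2,\qquad\omega(s)=\delta\sqrt{s^2+\delta^2}.$$

We give each coordinate a weight $b_j$. For a ramp $H_c$ of order $q$, the coordinate $t_c$ has weight $2M_q$ and each key has weight $300r_q$. The squares of these weights sum to

$$\mathcal O\Big(\sum_{q\le J}2^{J-q}M_q^2\Big)=\mathcal O(M_J^2).$$

Choose $B=CM_J$, with an absolute constant $C\ge68$, so that $B^2$ exceeds this sum. Give $t_N$ the weight $B$.

**Lemma 4.** *Let $t_N<1$, and let $(\sigma,g)$ be the gradient in $(s,y)$ of an active branch of $F+W+\omega$. Then $g_j\ne0$ implies $y_j\le Db_j$, and $y_j\le0$ implies $g_j\le\partial_jW$. Furthermore,*

$$B|\sigma|+\sum_jb_j\big((g_j)_--8(g_j)_+\big)\ge1.\tag{7}$$

### C. The Loss

Set

$$A=3200D/\epsilon^2,\qquad R=AB,\qquad S=11R/\epsilon,\qquad\mu=D/(3R^2),\qquad\xi_j=Ab_j.$$

Fix a unit vector $e$, and draw a uniformly random orthonormal system $(e_j)$ in $e^\perp$. For $z\in\mathbb R^n$, let $s=\langle z,e\rangle-S$ and $y_j=\langle z,e_j\rangle$. Define

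$$z^{(0)}=Se,\qquad x=(S+R)e+\sum_j\xi_je_j,\qquad X=\|x\|.$$

Then $\|x-z^{(0)}\|^2\le3R^2$, and $X$ is deterministic. Put $\psi(z)=10(\|z\|-2X)_+^2$ and $\Lambda=5\big(2D+42\delta X+\mu(41X)^2\big)$. Finally, let

$$\begin{aligned}G_1&=2D+F+W+\omega+\mu\|z-z^{(0)}\|^2,\\G_2&=\Lambda(1-t_N)_+^2+W+\tfrac\mu2\|z-x\|^2,\\G_3&=9\|z\|^2+4X^2,\end{aligned}$$

$$G=\min\{G_1+\psi,\ G_2+\psi,\ G_3\},\qquad\ell(z)=\min\{G(z),G(-z)\}.$$

Like the loss in **(P)**, $\ell$ is a minimum of smooth convex functions. We let $\nabla\ell(z)$ be the lexicographically least gradient of an active branch.

**Lemma 5.** *We have $\ell\in\mathcal F(\mu,L)$ with $L/\mu=\mathcal O_\epsilon(J^62^{4J/3})$. Moreover, $\ell(z^{(0)})<2D$, the point $z^{(0)}$ is $\epsilon$-accurate, and $\ell$ is anchored there.*

## V. Conclusion

Comparing each point with the nearer sign is harmless for gradient descent but essential for the accelerated rate. Without it, two minimizers force $\kappa^{3/4}$ queries up to logarithms, and this exponent is exact for anchored losses. For the whole class $\mathcal F(\mu,L)$, we leave open where the exponent lies between $3/4$ and $1$. Our results concern what the four properties imply. They give no lower bound for Gaussian instances of **(P)**.

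## Appendix I: Geometry of the Hard Loss

*Proof of Lemma 2.* Let $d$ be the distance from $(s,t)$ to $(\gamma_l(\tau),i+\tau)$. Since $\phi(\tau)-\tau\ge-5$ and $p\ge-9$, a channel minus $\Delta t$ is at least $d^2-\Delta d-14\Delta$. Hence

$$-15\Delta\le V_l-\Delta t\le0\qquad(l\le M),\tag{8}$$

and an active channel has $d\le4/r$. The bounds on $H$ follow from eq. (8), $M\Delta=1$ and $p\ge-9$.

As $\phi(3)-3=10$, a channel with $\tau=3$ exceeds $\Delta t$ by at least $\Delta-\Delta^2/4$. An active channel thus has $\tau<3$ and a nonnegative right derivative in $\tau$. With $|\gamma_l'|\le1$, this proves (a).

For (b), the channel with $i=\lfloor t\rfloor$ and $\tau=t-i$ has value at most $s^2+\Delta(t-1)<\Delta t$.

For (c), if $rk_l\ge1$, then stage $l+1$ is strictly lower than stage $l$ by eq. (8).

For (d), each key $j\ge l$ adds more than $35\Delta$ to every later stage. This outweighs $15\Delta$ for the stages up to $M$. For stage $M+1$ the additions total more than $35/2>9$. ∎

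*Proof of Lemma 3.* We use induction on $q$ and write $t=t_c$. The first option is nonpositive if $t\le1$, and the second is nonpositive if $t\ge1$. The lower bound follows from Lemma 2 and $5D(1-t)_+^2+\Delta t\ge0$.

For $t\ge1$, the third option is below the first, because $\Delta t-1<(t-1)^2$. For $t\le1/2$, the last two options are at least $5D/4-D>0$. Finally, the third option is at least $\Delta t-D$, which is positive for $t>DM_q$. ∎

*Proof of Lemma 4.* Follow the active branch down eq. (6). By Lemma 3, every interval $(a,b]$ visited has $t_b<1$, and every term $(t_c-1)_+^2$ encountered has zero gradient. The branch ends at a leaf $p(t_b)$ or at one ramp $H_c$.

The only term that can increase in a coordinate of $y$ is that ramp's incline or channel, in the coordinate $t_c\in(1/2,DM_q]$. All other terms have nonpositive derivatives, which vanish when the coordinate exceeds $2$. This proves the two implications.

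We also note that

$$\partial_u\big(p(u)+W\big)\le-1\ \ (u<1),\qquad\partial_k\big(\Delta p(rk)+W\big)\le-1/r\ \ (rk<1).\tag{9}$$

Indeed, the quadratic option of $p$ supplies this slope when it is active. Otherwise the argument of $p$ is at most $-1$, and $W$ supplies it.

Let $\chi(a)=a_--8a_+$. This function is decreasing, and $\chi(a-a')\ge a'-8a$ for $a,a'\ge0$. Every summand $b_j\chi(g_j)$ in eq. (7) is nonnegative, except possibly that of $t_c$. Recall that $|\omega'|\le\delta\le\Delta/2$, that $B\ge68M$, and that every weight is at least $17$. There are five cases.

1. *Leaf.* By eq. (9), $t_b$ contributes at least $17$.
2. *Stage $M+1$.* Here $g_{t_c}\le\Delta$, so $t_c$ contributes at least $-16$. Again $t_b$ contributes at least $17$.
3. *Incline.* As before, $t_c$ contributes at least $-16$. By Lemma 2(b), $|\sigma|=|\omega'(s)|\ge\delta/2$, so $B|\sigma|\ge17$.
4. *Channel with $\tau<2$.* By Lemma 2(a), $g_{t_c}\le|\sigma|-\Delta/2$. So $t_c$ contributes at least $1-16M|\sigma|$.
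5. *Channel with $\tau\ge2$.* Now $g_{t_c}\le|\sigma|+17\Delta$, so $t_c$ contributes at least $-272-16M|\sigma|$. By Lemma 2(c) and eq. (9), the key of this stage contributes at least $300$.

Each case gives eq. (7). ∎

*Proof of Lemma 5.*

**Upper quadratic bound.** A branch of $F$ is a sum of one-variable terms, with a bounded number per coordinate, each of curvature $\mathcal O(D)$. Also $\Lambda=\mathcal O_\epsilon(D)$. So every branch of $\ell$ satisfies eq. (2) with $L=\mathcal O_\epsilon(D)$, and their minimum does too. Thus $L/\mu=\mathcal O_\epsilon(R^2)=\mathcal O_\epsilon(J^62^{4J/3})$.

**Growth and accuracy.** By Lemma 3 and $D=3\mu R^2$,

$$G_1>W+D+\mu\|z-z^{(0)}\|^2\ge W+\tfrac\mu2\|z-x\|^2.\tag{10}$$

Hence $G\ge\frac\mu2\|z-x\|^2$ and $G(x)=0$, which gives eq. (5). Since $F(0)\le p(0)=-5$, we have $\ell(z^{(0)})<2D\le\frac\mu2\epsilon^2X^2$.

**Restricted strong convexity.** By symmetry, it suffices to check eq. (3) for the active branches of $G$. The convex function $\psi$ vanishes at $\pm x$, so adding it preserves eq. (3). The function $G_2$ is $\mu$-strongly convex and vanishes at $x$, so it satisfies eq. (3) with $x'=x$.

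For large $J$ we have $G_1\le2\|z\|^2+X^2$. So $G_3$ is active only if $\|z\|\ge X$. It then satisfies eq. (3) with the sign for which $\langle z,x'\rangle\le0$.

Now suppose that $G_1+\psi$ is active. By eq. (10), $t_N<1$, so Lemma 4 applies. Set

$$P=\sum_j(g_j)_-(\xi_j-y_j),\qquad Q=\sum_j(g_j)_+\xi_j.$$

Lemma 4 gives $y_j\le\xi_j/2$ when $g_j\ne0$, and $y_j>0$ when $g_j>0$. Together with its other claims, this yields

$$\langle g,y-\xi\rangle\ge P-Q,\quad\langle g,y+\xi\rangle\ge-3P,\quad W\le P/2,\quad2P+R|\sigma|\ge A+8Q.$$

Moreover, $\sigma s-\omega(s)\ge-2|\sigma|-1$. This is immediate for $|s|\le2$. For $|s|>2$ no channel is active, so $\sigma=\omega'(s)$ and it follows from convexity of $\omega$.

Let $T_\pm$ be the inner product of this branch's gradient with $z\mp x$, minus the value of $F+W+\omega$. Using $F\le0$ and $R\ge16$, we obtain

$$T_+\ge\frac P4+\frac A8-R\sigma-\frac{R|\sigma|}4-1,\qquad T_-\ge(2S+R)\sigma-2|\sigma|-4P-1.$$

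If $5R\sigma\le P+A/4$, then $T_+\ge A/16-1$. Otherwise $P<5R\sigma$ and $R\sigma>A/20$, so $T_-\ge2R\sigma-1\ge A/16-1$.

It remains to account for $2D+\mu\|z-z^{(0)}\|^2$. For either $x'$, its contribution to the left side minus the right side of eq. (3) is

$$-2D+\tfrac\mu2\|z-x'\|^2-\mu\|x'-z^{(0)}\|^2\ge-2D-192D/\epsilon^2,$$

because $\|x'-z^{(0)}\|\le24R/\epsilon$. Since $A/16=200D/\epsilon^2$, eq. (3) follows, and hence eq. (4).

**Anchoring.** Let $\ell(z)<2D$, and assume by symmetry that the selected branch belongs to $G(z)$. Then $\|z-x\|\le\sqrt{12}R<X$. So $x$ is the nearer sign, $\psi$ vanishes near $z$, and $G_3$ is inactive. The case of $G_2$ was settled above.

For $G_1$, eq. (10) gives $\mu s^2\le D$, and $\langle\nabla\ell(z),e\rangle=\sigma+2\mu s$. The condition in Definition 2 therefore implies $\sigma\le(\sqrt2+2)\sqrt{\mu D}\le2D/R$. Hence $5R\sigma\le A/4$, and eq. (3) holds with $x'=x$. ∎

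## Appendix II: Proof of Theorem 1

We first study a game on one path $\gamma$. A *probe* $(s,\theta)$ *hits* if $|s-\gamma(\theta)|\le8/r$. A hit reveals $\gamma$ on $(-\infty,\theta+4/r]$, and a miss reveals only that it missed. A hit with $\theta+4/r\ge2$ *wins*.

**Lemma 6.** *A strategy with $\nu\le r/(5000K^3)$ probes wins with probability at most $1/2$.*

*Proof.* Fix the strategy's randomness. For a dyadic interval $I=[a,a+\lambda]$ in the definition of $\gamma$, say that a probe is *in its window* if $a+\lambda\le\min\{\theta,2\}\le a+4\lambda$.

Consider the modified run in which every probe with $\theta+4/r>a$ is answered as a miss. This run is independent of $U_I$. Conditioning on all the other variables shows that each of its probes in the window actually hits with probability at most $8K/(r\lambda)$.

Call $I$ *lucky* if one of the first $\lfloor r\lambda/(128K^2)\rfloor$ such probes hits. This has probability at most $1/(16K)$. The total length of the lucky intervals therefore has mean at most $1/16$, and is at most $1/8$ with probability at least $1/2$.

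Call $I$ *heavy* if the true run has more than $r\lambda/(128K^2)$ probes in its window. A probe lies in at most four windows of each length. So the heavy intervals have total length at most $512\nu K^3/r$.

Let the *frontier* $f$ be the maximum of $1$ and the values $\theta+4/r$ over earlier hits. For a new hit, put $d=\min\{\theta,2\}-f$. It advances $\min\{f,2\}$ by at most $d_++4/r$.

If $d\ge2/r$, then $[f,f+d]$ contains a dyadic $I$ with $d/4<\lambda\le d/2$, and the hit is in its window. The true run agrees with the modified run for $I$ up to this probe. Hence $I$ is lucky or heavy. Different hits give different intervals. When the lucky length is at most $1/8$, a win therefore requires

$$1\le6\nu/r+4\big(1/8+512\nu K^3/r\big),$$

which contradicts the bound on $\nu$. ∎

**Rounds.** In one *round* we give the solver the value and all active gradients of $G$ at a point. A query to $\ell$ takes two rounds, and we treat the output as one more query. Suppose that there are at most $N-1$ rounds.

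**A simulated oracle.** In round $i$ we do the following.

- Disclose the direction of $t_i$.
- For every interval $(a,b]$ with $b\le i$, disclose all paths and key directions of its ramp.
- For every ramp with $c<i<b$, play the game for its current stage $l$, initially $1$. Make the at most four probes $(s,\theta)$ with $\theta\in(t_c+\mathbb Z)\cap[-4/r,3+4/r]$. On a win, disclose $\gamma_l$ and the direction of $k_l$, and begin stage $l+1$ in the next round. Halt the simulation if stage $M/2$ is won.

A branch of $G_1$ is *exposed* if it ends in one of the following:

- a leaf $p(t_b)$ with $b\le i$, or a fully disclosed ramp;
- a won stage, or the incline of a current stage;
- a channel of a current stage whose parameter $\tau$ is within $4/r$ of a hit in this round.

Exposed branches involve undisclosed coordinates only through $W$ and terms $(t_j-1)_+^2$. Delete those summands, and answer using $G_3$ and the exposed branches of $G_1+\psi$. If $\|z\|>40X$, answer using $G_3$ alone. This is correct because then $\psi>G_3$.

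**The ramps last long enough.** Fix a ramp of order $q$. Condition on the solver's randomness, all directions, and the paths of the other ramps. Given the earlier stages, Lemma 6 shows that a stage is won within $r/(20000K^3)$ rounds with probability at most $1/2$.

By the Azuma–Hoeffding inequality, at least $M/8$ of the first $M/2$ stages are not won this quickly, except with probability $e^{-M/16}$. For large $J$ we have $K\le J$. Winning all these stages then takes more than

$$r^3/(160000K^3)\ge2^q$$

rounds, which is longer than the ramp is in play. There are fewer than $2^J$ ramps, and each has $M\ge J^2$. So the simulation halts with probability at most $0.05$ for large $J$.

**Undisclosed coordinates stay small.** Now condition on the solver's randomness and all paths. Each simulated query, and each decision to disclose, depends only on directions already disclosed. An undisclosed direction is therefore uniform on the unit sphere orthogonal to these directions and to $e$.

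Let $n_0$ be the number of coordinates of $y$. For a query with $\|z\|\le40X$, Chebyshev's inequality bounds the probability that a given undisclosed $|y_j|$ exceeds $\eta$ by $(40X/\eta)^2/(n-n_0)$. Take $n=n_0+\lceil20Nn_0(40X/\eta)^2\rceil$. With probability at least $0.95$, every such query has $|y_j|\le\eta$ for all coordinates undisclosed before its round.

**The simulation is exact.** Suppose that both events hold, and consider round $i$ with $\|z\|\le40X$. Since $|t_N|\le\eta$, the choice of $\Lambda$ gives $G_2>G_1$.

Since $|t_c|\le\eta$ for $c\ge i$, Lemma 3 excludes every leaf with $b>i$ and every ramp with $c\ge i$. In a ramp in play, Lemma 2(d) excludes the stages after the current one. By Lemma 2(a), an active channel of the current stage produces a hit, which wins if $\tau\ge2$.

Hence every active branch of $G_1$ is exposed. The deleted summands have zero value and zero gradient. By induction on the rounds, the true and simulated runs coincide.

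**Conclusion.** On this event, $G_2$ is inactive at $\pm\hat z$. So eq. (10) and Lemma 5 give $\ell(\hat z)>D>\ell(z^{(0)})/2$. Also, either $\|\hat z\|>40X$, or $\hat z$ has $|t_N|\le\eta$ while $x$ has $t_N=R$. In both cases

$$\operatorname{dist}(\hat z)\ge R-\eta>\tfrac{\sqrt3}2R\ge\tfrac12\operatorname{dist}(z^{(0)}).$$

Given $\kappa$, take the largest $J$ for which the bound in Lemma 5 is at most $\kappa$. Increase $L$ to $\kappa\mu$, and multiply the loss by a constant to obtain the prescribed $\mu$ and $L$. The argument covers $N/2-2\ge c_\epsilon\kappa^{3/4}/(\log\kappa)^{9/2}$ queries, and $n$ is polynomial in $\kappa$. ∎

## Appendix III: Analysis of Algorithm 1

*Proof of Lemma 1.* By eq. (2), $f-\frac12\|\cdot\|^2$ is concave. On a segment of length $h$, $f$ is thus at least its smaller endpoint value minus $h^2/8$.

Query a grid of spacing at most $\sqrt\Gamma$, including the corners, on the boundary of the square with center $w_0$ and half-side $2\Gamma/\beta$. If some value is at most $f(w_0)-\Gamma$, return that point. Otherwise, with $w=w_0$ and $\beta_0=\beta$, the square $\mathcal Q$ satisfies

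$$f(b)+\beta_j\|b-w\|>f(w)\qquad\text{for all }b\in\partial\mathcal Q\tag{11}$$

for $j=0$. We shrink $\mathcal Q$ while keeping eq. (11). Let $\beta_{j+1}=\beta_j+0.1\cdot0.9^j\beta$, so that $\beta_j\le2\beta$.

While the longer side $a_j$ exceeds $\beta$, trisect it by two parallel cuts. On each cut, query a grid including the endpoints, of spacing at most $h_j$, where $h_j^2=a_j(\beta_{j+1}-\beta_j)/12$. Among $w$ and the grid points with $f(b)\le f(w)-\beta_j\|b-w\|$, let $w'$ have the least value.

By the triangle inequality, eq. (11) holds for $w'$ on the old boundary. Likewise, $f(b)+\beta_j\|b-w'\|\ge f(w')$ at every grid point.

Discard the outer third beyond the cut farther from $w'$. That cut is at distance at least $a_j/6$ from $w'$. Along it, $f+\beta_j\|\cdot-w'\|$ has curvature at most $1+6\beta_j/a_j\le13$. Between grid points it therefore loses at most

$$13h_j^2/8<(\beta_{j+1}-\beta_j)a_j/6.$$

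So eq. (11) holds for the new rectangle, with $w'$ and $\beta_{j+1}$.

Since $a_j=a_0(2/3)^{\lfloor j/2\rfloor}$, the costs $\mathcal O\big(\sqrt{a_j/(0.9^j\beta)}\big)$ decay geometrically and sum to $\mathcal O(\sqrt\Gamma/\beta)$. At the end, $w$ is interior by eq. (11). If $\nabla f(w)\neq0$, follow $-\nabla f(w)$ to the boundary, which is within distance $\sqrt2\beta$. Eqs. (2) and (11) give $\|\nabla f(w)\|\le2\beta+\beta/\sqrt2\le3\beta$. ∎

*Proof of Theorem 2.* Let $x$ be the sign nearer to $z^{(0)}$. The loss never increases, so $\rho\le\|x\|/2$ in every run. By eq. (5), every iterate $z$ or $w$ is within $\rho$ of $x$ or of $-x$.

A plane search moves by at most $3\Gamma/\beta\le\rho$. A gradient step moves by $\|g\|\le\sqrt{2E}\le\rho$, by eq. (2) and $\ell\ge0$. Hence all these iterates stay within $\rho$ of $x$.

Assume inductively that $\|v-x\|\le\rho$. In step 3, $\ell(w)>E/2$, and the projection of $g$ on the plane has norm at most $3\beta$. Since $9\beta^2=\mu E/128\le\mu\ell(w)$, anchoring gives $\langle g,w-x\rangle\ge E/2$. The vector $v-w$ is parallel to the plane and has norm at most $2\rho$. Therefore

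$$\langle g,v-x\rangle\ge E/2-6\beta\rho=E/4.$$

So step 3 decreases $\|v-x\|^2$ by at least $E^2/(16\|g\|^2)$, and decreases the loss by at least $\|g\|^2/2$. If it occurs $\nu$ times, the Cauchy–Schwarz inequality gives

$$\nu^2\le\Big(\sum\|g\|^2\Big)\Big(\sum\|g\|^{-2}\Big)\le2E\cdot\frac{16\rho^2}{E^2}=64\kappa.$$

Step 2 occurs at most $E/(2\Gamma)+1=36\sqrt\kappa+1$ times. Each plane search has $\Gamma/\beta^2=16\sqrt\kappa$ and costs $\mathcal O(\kappa^{1/4})$ queries. One run thus halves the loss with $\mathcal O(\kappa^{3/4})$ queries. ∎
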